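\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\tilde d}
\newcommand{\opt}{\mathrm{OPT}}

\title{Following a Shrinking Lattice of Stable Matchings\\
with Polylogarithmically Many Divorces per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable matching of $n$ boys and $n$ girls is in force, and new requirements on it arrive one at a time: a further weight function to be maximized among the matchings still allowed, a forced or forbidden pair, or stability under a further set of lists for the girls. Requirements are never withdrawn and remain jointly satisfiable. We give a randomized polynomial time online algorithm that always satisfies all requirements received so far. Against an oblivious adversary, every agent changes partner only $\mathrm{polylog}(n)$ times in expectation, however many requirements arrive, and the expected number of divorces is within a $\mathrm{polylog}(n)$ factor of the offline optimum.

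The algorithm works for every decreasing sequence of nonempty sublattices of $\{1,\dots,K\}^n$, when movement is measured by the number of coordinates changed. We also show the following:
\begin{itemize}
\item A logarithmic factor is necessary. A linear factor is necessary for deterministic algorithms, and also if both sides may submit new lists.
\item A topological order of a DAG can be maintained deterministically under edge insertions so that each vertex is moved only polylogarithmically many times.
\item The polylogarithmic bound per agent extends to decreasing sequences of nonempty median-closed sets, and hence to stable roommates with forced and forbidden pairs.
\end{itemize}
\end{abstract}

\section{Introduction}

Gale and Shapley \cite{GS} proved that every marriage market has a stable matching. A market can have exponentially many, and much of the later theory concerns how to choose among them \cite{GI,ILG}. Mai and Vazirani \cite{MV} treat this choice through ideal cuts in a DAG. They show that the stable matchings of maximum weight form a sublattice, compute its description by meta-rotations, and use this description to optimize a second objective inside it. The process can be repeated, and other natural requirements also cut out sublattices. A sequence of requirements therefore yields a chain
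\[ \Lc_0 \supseteq \Lc_1 \supseteq \Lc_2 \supseteq \cdots \]
of sublattices, each computable in polynomial time.

In this paper we ask what happens if a matching is already in force while the requirements arrive. The cost of a new requirement is then the number of couples that must be broken up. Someone who knew the last lattice could move there at once, and each agent would change partner at most once. Without this knowledge, the obvious rule is to use the boy-optimal matching of the current lattice. This rule can make every agent change partner $n-1$ times, and so can every other deterministic rule.

We show that, with randomization, polylogarithmically many changes per agent suffice in expectation, provided the requirements are chosen independently of the algorithm's coins. To our knowledge, no sublinear bound was known. The result holds for arbitrary sublattices of a product of chains. It rests on a new fact about ideal cuts in a growing digraph: one can maintain a numerical labeling whose threshold sets are almost all ideal cuts, while changing the label of each vertex only polylogarithmically many times.

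\subsection{Problem definitions}
\label{sec:problems}

In the {\em stable matching problem with accumulating constraints} we are given an instance with $n$ boys, $n$ girls and complete strict lists, together with one of its stable matchings $M_0$. Let $\Lc_0$ be the set of all its stable matchings. At step $k$, a request of one of the following types defines $\Lc_k\subseteq \Lc_{k-1}$.
\begin{enumerate}
\item[(R1)] Rational weights on the pairs are given, and $\Lc_k$ consists of the members of $\Lc_{k-1}$ of maximum weight.
\item[(R2)] A pair is forced or forbidden, and $\Lc_k$ consists of the members of $\Lc_{k-1}$ that comply.
\item[(R3)] New lists are given for the girls, and $\Lc_k$ consists of the members of $\Lc_{k-1}$ that are also stable under these lists and the original lists of the boys.
\end{enumerate}
We assume that every $\Lc_k$ is nonempty. The algorithm must choose $M_k\in\Lc_k$ before seeing the next request, and this causes $|M_{k-1}\setminus M_k|$ {\em divorces}.

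Write $[K]=\{1,\dots,K\}$, where $K\ge2$. A {\em sublattice} of $[K]^n$ is a subset closed under coordinatewise minimum and maximum. In the {\em nested sublattice problem}, nonempty sublattices $\Lambda_0\supseteq\Lambda_1\supseteq\cdots$ of $[K]^n$ arrive one at a time, represented by digraphs as in Section~\ref{sec:represent}. We are given $x^0\in\Lambda_0$ and must choose $x^k\in\Lambda_k$ online. Changing a coordinate costs $1$, whatever the size of the change. The offline optimum, $\opt$, is the least number of coordinates in which a point of the last sublattice differs from $x^0$.

Throughout, randomized algorithms face an {\em oblivious adversary}, i.e., the input sequence is fixed in advance.

\subsection{Overview of results and technical ideas}

Our main result is a polynomial time algorithm for the nested sublattice problem with expected cost $O(\log^{14}(nK))\cdot\opt$, in which each coordinate changes $O(\log^{15}(nK))$ times in expectation (Theorem~\ref{thm:lattice}). The result for stable matchings follows (Theorem~\ref{thm:stable}). We have not optimized the exponents, and the algorithm uses convex programming.

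A sublattice is the family of ideal cuts of a digraph, and shrinking it means adding edges. A fractional ideal cut $y$, as in \cite{MV}, can be rounded with a random threshold. The difficulty is that one new edge may move all of $y$, and even a tiny shift of $y$ may change every coordinate of the rounded solution. We therefore round a different labeling $h$, almost all of whose values stay exactly the same from one step to the next, on average.

To say how far $h$ may stray from $y$, we use a semidefinite relaxation, which also supplies a metric $d$ on the vertices. Along an edge $uv$ we have $y_v-y_u=d(u,v)$. Hence $h$ increases along edges whenever the error $h-y$ has Lipschitz constant at most $1$ for $d$.

The first ingredient is a short list of bounded convex potentials for each vertex. Suppose the fractional solution moves, and the potentials of $u$ and of $v$ are nearly linear along the move. Then $d(u,v)$ barely shrinks and $y_u-y_v$ barely changes, both {\em relative to $d(u,v)$}, down to an inverse polynomial scale (Lemma~\ref{lem:stable}). Thus all pairs are controlled by quantities attached to single vertices. The second ingredient is a way of choosing the fractional solutions so that each potential is far from linear along only polylogarithmically many moves (Lemma~\ref{lem:gaps}).

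After a move we keep $h$ on the vertices whose potentials were nearly linear, and extend the error to the other vertices as a Lipschitz function. Each such repair worsens the Lipschitz constant slightly. We arrange the steps in a tree of logarithmic depth, so that every labeling is only logarithmically many repairs away from the initial one (Theorem~\ref{thm:labels}).

We then show that a logarithmic loss, the use of randomness, and the restriction of (R3) to one side are all unavoidable (Propositions~\ref{prop:lower1} and~\ref{prop:lower2}). Finally, we apply the labeling to online topological ordering (Theorem~\ref{thm:topological}) and to median-closed sets, which include stable roommates (Theorem~\ref{thm:median}). All of our upper bounds need the feasible sets to be nested; we prove nothing about requirements that can be withdrawn.

\subsection{Related results}

Irving, Leather and Gusfield \cite{ILG} optimized over stable matchings by means of the rotation poset. Forced and forbidden pairs were treated in \cite{DFFS}, and matchings stable under several preference profiles in \cite{GMRV}. Bredereck et al.\ \cite{BCKLN} study how to adapt a stable matching to one change of preferences. Bampis, Escoffier and Youssef \cite{BEY} minimize divorces online when boys leave and girls arrive. They obtain an optimal algorithm for two stages, using \cite{MV}, and show that no deterministic algorithm has a constant ratio for three. Their feasible sets are not nested, so neither model contains the other.

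Our problem is a discrete relative of chasing nested convex bodies \cite{BBEKU}. For general bodies in $\ell_1^m$, the best ratio is $\sqrt m$ up to a logarithmic factor \cite{BKLLS}. Logarithmic ratios are known for packing and covering constraints, even without nesting, if the constraints may be slightly violated \cite{BBLS}. Here feasibility is exact and solutions are integral.

Online topological ordering has been studied mainly for its running time \cite{HKMST,BFGT,BK}. The resulting bounds on the number of moves per vertex are polynomial. Our algorithm makes far fewer moves, but is much slower.

We use several known tools. These are semidefinite relaxations with triangle inequalities \cite{ARV,ACMM}, threshold rounding of fractional stable matchings \cite{TS}, multiplicative weights \cite{AHK}, McShane's extension theorem \cite{McS}, and the binary-counter scheme of \cite{BS,Fen}. Our potentials are modeled on exponential-shift clustering \cite{MPX} and on matrix regularizers from online learning \cite{HKS,Chr}.

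\section{Preliminaries}

\subsection{The lattice of stable matchings}

We use the following standard facts \cite{GI}. Given two stable matchings, assigning each boy the better of his two partners yields a stable matching, in which each girl gets the worse of hers. The same holds with the sexes exchanged. The stable matchings correspond to the closed sets of the rotation poset, which can be computed in polynomial time. For each agent and each rank, the statement that the agent's partner has at most this rank is either constant or determined by the presence of a single rotation.

\subsection{Ideal cuts represent sublattices}
\label{sec:represent}

Let $G$ be a digraph on a set $V$ of $N\ge3$ vertices, with distinguished vertices $s$ and $t$ and with edges $su$ and $ut$ for all other $u$. Cycles are allowed. An {\em ideal cut} is a set $S$ with $s\in S$ and $t\notin S$ that no edge enters. An edge is {\em cut} if it leaves $S$. Exactly one edge of each $s$-$t$ path is cut. We think of the vertices as statements, of $S$ as the false statements, and of an edge $uv$ as saying that $u$ implies $v$.

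For $[K]^n$, take a vertex $(i,a)$ for each statement ``$x_i\le a$'', where $(i,0)=s$ and $(i,K)=t$. Let $P_i$ be the path $(i,0),(i,1),\dots,(i,K)$. Points of $[K]^n$ correspond to ideal cuts of the union of these paths, and $x_i$ is the position of the cut edge on $P_i$. By Birkhoff's theorem, the nonempty sublattices of $[K]^n$ are exactly the nonempty families of ideal cuts obtained by adding further edges. A nested sequence of sublattices is thus given by digraphs $G_0\subseteq G_1\subseteq\dots\subseteq G_T$. We skip steps that add no edge, so $T\le N^2$.

We fix the parameters
\[ \ell=10\lceil\log_2N\rceil,\qquad \delta=2^{-\ell}\le N^{-10},\qquad \eps=\frac1{16\ell}. \]

\subsection{Lipschitz extension and Bregman gaps}

A function $f$ is {\em $\lambda$-Lipschitz} for a metric $d$ if $|f(u)-f(v)|\le\lambda d(u,v)$ for all $u,v$. If $f$ is defined and $\lambda$-Lipschitz on a nonempty set $W\subseteq V$, then $u\mapsto\min_{v\in W}(f(v)+\lambda d(u,v))$ is a $\lambda$-Lipschitz extension to $V$ \cite{McS}. Pointwise maxima and minima preserve the Lipschitz constant. Truncating the extension therefore gives:

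\begin{lemma}
\label{lem:extend}
Let $f:W\to\Real$ and $f_0:V\to\Real$ be $\lambda$-Lipschitz, with $|f-f_0|\le\alpha$ on $W$, where $\alpha\ge0$. Then $f$ has a $\lambda$-Lipschitz extension to $V$ with $|f-f_0|\le\alpha$ everywhere. (If $W=\emptyset$, take $f_0$.)
\end{lemma}

The {\em Bregman gap}, or simply {\em gap}, of a differentiable convex function $\Phi$ from $\Gamma$ to $\Gamma'$ is
\[ D_\Phi=\Phi(\Gamma')-\Phi(\Gamma)-\langle\nabla\Phi(\Gamma),\Gamma'-\Gamma\rangle\ \ge 0. \]
It is linear in $\Phi$. If $\Gamma$ minimizes $\Phi$ over a convex set containing $\Gamma'$, then $D_\Phi\le\Phi(\Gamma')-\Phi(\Gamma)$.

\subsection{A tree on the steps}
\label{sec:tree}

The {\em level} of a step $k\ge1$ is the largest $r$ such that $2^r$ divides $k$, and its {\em parent} is $\pi(k)=k-2^r$. This defines a tree on $\{0,\dots,T\}$ with root $0$. Its depth is at most $\ell$, and the levels lie in $\{0,\dots,\ell-1\}$. For steps $k$ of one level, the intervals $[\pi(k),k]$ are disjoint.

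The descendants of any step form an interval. Hence each tree edge lies on the tree path from $k-1$ to $k$ for at most two values of $k$.

\section{Nested Families of Ideal Cuts: Relaxation and Potentials}

In this section we attach convex functions to the vertices, and show that their gaps control all pairs of vertices.

\subsection{A semidefinite relaxation}

For a symmetric matrix $\Gamma\in\Real^{V\times V}$, write
\[ y_u=\Gamma_{uu},\qquad d(u,v)=\Gamma_{uu}+\Gamma_{vv}-2\Gamma_{uv}. \]
Let $\Pc(G)$ be the set of positive semidefinite matrices $\Gamma$ satisfying
\begin{align*}
 & y_s=0,\quad y_t=1,\\
 & d(u,w)\le d(u,v)+d(v,w) && \forall u,v,w\in V,\\
 & d(u,v)=y_v-y_u && \forall uv\in E(G).
\end{align*}
This set is compact and convex, and it shrinks when edges are added. For each ideal cut $S$ it contains the matrix $XX^\top$, where $X$ is the indicator vector of $V\setminus S$. We identify $S$ with this matrix.

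Since $d(s,u)=y_u$ and $d(u,t)=1-y_u$, we have $0\le y_u\le 1$ and $|y_u-y_v|\le d(u,v)\le1$. For an edge $e=uv$, let $p_e=y_v-y_u$. These numbers are nonnegative and add up to $1$ along each $s$-$t$ path. Finally, define a metric $\dt$ by $\dt(u,v)=d(u,v)+\delta$ for $u\ne v$.

\subsection{Vectors whose movement is bounded by a gap}

Let $I=[\delta^2,\delta^{-2}]$, and let $\mathbf 1_u$ denote a standard basis vector. For $\Gamma\in\Pc(G)$, associate with vertex $u$ the element $\beta_u$ of the Hilbert space $L^2(I;\Real^V)$ given by
\[ \beta_u(\rho)=(\Gamma+\rho\,\mathrm{Id})^{-1}\Gamma\,\mathbf 1_u . \]
Note that $\beta_s=0$. For a pair $u,v$, put $b=\mathbf 1_u-\mathbf 1_v$ and
\[ \psi_{uv}(\Gamma)=\int_I\ \min_{z\in\Real^V}\Big[(b-z)^\top\Gamma(b-z)+\rho\|z\|^2\Big]\,\frac{d\rho}{\rho}. \]
When two matrices $\Gamma,\Gamma'$ are considered, primes mark the quantities belonging to $\Gamma'$, and $\Delta$ denotes the change from $\Gamma$ to $\Gamma'$.

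\begin{lemma}
\label{lem:vectors}
For all $u,v\in V$:
\begin{enumerate}
\item[(a)] $d(u,v)-\eps\delta/2\le\|\beta_u-\beta_v\|^2\le d(u,v)$.
\item[(b)] $0\le\psi_{uv}\le3\ell\, d(u,v)$.
\item[(c)] $-\psi_{uv}$ is convex, and its gap is at least $\|\Delta(\beta_u-\beta_v)\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\lambda\ge0$ we have $\int_0^\infty\lambda^2(\lambda+\rho)^{-2}d\rho=\lambda$. Diagonalizing $\Gamma$, we get
\[ \int_0^\infty\|(\Gamma+\rho\,\mathrm{Id})^{-1}\Gamma b\|^2\,d\rho=b^\top\Gamma b=d(u,v). \]
The range $\rho<\delta^2$ contributes at most $\delta^2\|b\|^2\le2\delta^2$. The eigenvalues of $\Gamma$ are at most $N$, so the range $\rho>\delta^{-2}$ contributes at most $\delta^2\|\Gamma b\|^2\le N\delta^2$. Our parameters satisfy $(N+2)\delta\le\eps/2$.

(b) The minimum is nonnegative, and $z=0$ shows that it is at most $d(u,v)$. Also, $\int_Id\rho/\rho=4\ell\ln2\le3\ell$.

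(c) Fix $\rho$ and let $q_\Gamma(z)$ be the bracketed expression. It is affine in $\Gamma$, so its minimum over $z$ is concave in $\Gamma$. The unique minimizer is $z=\beta_u(\rho)-\beta_v(\rho)$. The tangent to the minimum at $\Gamma$, evaluated at $\Gamma'$, is therefore $q_{\Gamma'}(z)$. It exceeds the minimum at $\Gamma'$ by
\[ q_{\Gamma'}(z)-q_{\Gamma'}(z')=(z-z')^\top(\Gamma'+\rho\,\mathrm{Id})(z-z')\ge\rho\|z-z'\|^2 . \]
Divide by $\rho$ and integrate.
\end{proof}

\subsection{The potentials of a vertex}

A {\em scale} is one of the $\ell+2$ numbers $\delta,2\delta,4\delta,\dots,2$. Let
\[ \chi(r)=\tfrac12\big(\sqrt{\ell^2+r^2}-\ell\big). \]
This function is convex and $\frac12$-Lipschitz, with $\chi(0)=0$. Moreover, $\chi''(r)\ge1/(23\ell)$ for $|r|\le2\ell$. Hence, if $|r|\le\ell+1$, the gap of $\chi$ from $r$ to any $r'$ is at least
\begin{equation}
\label{eq:chi}
 \min\{1,(r'-r)^2\}/(46\ell).
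\end{equation}

For a vertex $u$ and a scale $\sigma$, define
\[ a_{uc}=-\frac{d(u,c)}{\sigma}+\chi\Big(\frac{y_u-y_c}{\sigma}\Big)-\frac{\psi_{uc}}{\ell^2\sigma}\quad(c\in V),
\qquad \Phi_{u,\sigma}=\ln\sum_{c\in V}e^{a_{uc}} . \]
The first term of $a_{uc}$ concentrates the sum on vertices $c$ near $u$. The other two record the position of $u$ relative to $c$.

Each $a_{uc}$ is convex in $\Gamma$, and hence so is $\Phi_{u,\sigma}$. We have $a_{uu}=0$ and $a_{uc}\le-d(u,c)/(2\sigma)$, so $0\le\Phi_{u,\sigma}\le\ln N$. The {\em potentials of $u$} are the functions $\Phi_{u,\sigma}$ for all scales $\sigma$, together with $\ell-\psi_{us}/3$. All of them are smooth and convex on $\Pc(G)$, with values in $[0,\ell]$.

Let $\kappa=c_0/\ell^4$, where $c_0>0$ is a sufficiently small absolute constant. Given $\Gamma,\Gamma'\in\Pc(G)$, call a vertex {\em good} if all its potentials have gap at most $\kappa$ from $\Gamma$ to $\Gamma'$, and {\em bad} otherwise.

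\begin{lemma}
\label{lem:stable}
If $u$ is good, then $\|\Delta\beta_u\|^2\le3\kappa$ and $|\Delta y_u|\le\eps$. If $u$ and $v$ are both good, then
\[ |\Delta(y_u-y_v)|\le\eps\,\dt(u,v)\qquad\text{and}\qquad \dt'(u,v)\ge(1-\eps)\,\dt(u,v). \]
\end{lemma}

\begin{proof}
The bound on $\Delta\beta_u$ follows from Lemma~\ref{lem:vectors}(c) for the pair $u,s$. Since $y_u=d(u,s)$, Lemma~\ref{lem:vectors}(a) then gives $|\Delta y_u|\le2\sqrt{3\kappa}+\eps\delta/2\le\eps$.

Now let $u\neq v$ be good, and choose the scale $\sigma$ with $\dt(u,v)\le\sigma<2\dt(u,v)$. Let $D_{uc}$ be the gap of $a_{uc}$, and put $\kappa_1=6e^{10}\kappa$.

\textbf{Claim.} There is a vertex $c$ with $d(u,c),d(v,c)\le(\ell+1)\sigma$ and $D_{uc}+D_{vc}\le\kappa_1$.

Let $\mu_u$ be the probability distribution on $V$ proportional to $e^{a_{uc}}$, evaluated at $\Gamma$. By Jensen's inequality, $\Delta\Phi_{u,\sigma}\ge\sum_c\mu_u(c)\Delta a_{uc}$. Also, $\nabla\Phi_{u,\sigma}=\sum_c\mu_u(c)\nabla a_{uc}$. Therefore
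\[ \sum_c\mu_u(c)D_{uc}\le D_{\Phi_{u,\sigma}}\le\kappa, \]
and likewise for $v$.

Let $C$ be the set of vertices within $d$-distance $\ell\sigma$ of $u$ or of $v$. They are within $(\ell+1)\sigma$ of both. The terms $e^{a_{uc}}$ with $c\notin C$ add up to at most $Ne^{-\ell/2}\le1=e^{a_{uu}}$. Hence $\mu_u(C)\ge\frac12$, and likewise $\mu_v(C)\ge\frac12$. For $c\in C$, comparing the three terms and using Lemma~\ref{lem:vectors}(b),
\[ |a_{uc}-a_{vc}|\le1+\frac12+\frac{3\ell(\ell+1)}{\ell^2}\le5 . \]
It follows that $\sum_ce^{a_{vc}}\le2e^5\sum_ce^{a_{uc}}$, and so $\mu_u(c)\le2e^{10}\mu_v(c)$ for $c\in C$. Thus
\[ \sum_{c\in C}\mu_u(c)(D_{uc}+D_{vc})\le(1+2e^{10})\kappa . \]
Since $\mu_u(C)\ge\frac12$, the claim follows.

Take such a vertex $c$. The gap $D_{uc}$ is the sum of the gaps of the last two terms of $a_{uc}$. By (\ref{eq:chi}) and Lemma~\ref{lem:vectors}(c), and since $46\ell\kappa_1<1$,
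\[ |\Delta(y_u-y_c)|\le\sigma\sqrt{46\ell\kappa_1},\qquad \|\Delta(\beta_u-\beta_c)\|\le\ell\sqrt{\kappa_1\sigma}. \]
The same bounds hold for $v$. Subtracting eliminates $c$, and we get
\[ |\Delta(y_u-y_v)|\le2\sigma\sqrt{46\ell\kappa_1},\qquad \|\Delta(\beta_u-\beta_v)\|\le2\ell\sqrt{\kappa_1\sigma}. \]
For small $c_0$, the first bound is at most $\eps\dt(u,v)$. The second, with Lemma~\ref{lem:vectors}(a), gives
\[ d(u,v)-d'(u,v)\le\frac{\eps\delta}2+2\|\beta_u-\beta_v\|\,\|\Delta(\beta_u-\beta_v)\|
\le\frac{\eps\delta}2+4\ell\sqrt{\kappa_1}\,\sigma\le\eps\,\dt(u,v). \qedhere \]
\end{proof}

\section{Nested Families of Ideal Cuts: Online Algorithm}
\label{sec:algorithm}

The applications need a little extra generality. Along with the digraphs $G_k$, we allow polyhedra $\Qc_0\supseteq\Qc_1\supseteq\cdots$ of side constraints, and we assume that each $\Pc_k=\Pc(G_k)\cap\Qc_k$ is nonempty. We are also given at most $N$ {\em monitored sets} $F\subseteq E(G_0)$. Each has a {\em budget} $b_F\ge1$ such that $\sum_{e\in F}p_e\le b_F$ throughout $\Pc_0$. For example, an $s$-$t$ path can be monitored with budget $1$.

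The potential of a monitored set $F$ is
\[ \Phi_F=\frac1{b_F}\sum_{e\in F}\phi(p_e),\qquad\text{where }\ \phi(p)=\int_0^p\ln(1+z/\delta)\,dz . \]
It is smooth and convex on $\Pc_0$, with values in $[0,\ell]$. Let $\Phi_1,\dots,\Phi_J$ list the potentials of all vertices and all monitored sets. Then $J=O(N\ell)$.

\subsection{Keeping all gaps small at once}

Minimizing the sum of the potentials would bound the sum of their gaps. To bound the gaps of each potential separately, we increase the weight of a potential whenever it shows a gap. The routine is given in Figure~\ref{fig:routine}.

\begin{figure}[ht]
\begin{algorithmic}
\State Set $\omega_{j,r}=1$ for all $1\le j\le J$ and $0\le r<\ell$.
\For{$k=0,1,\dots,T$}
 \State Let $R_k=\sum_{j,r}\omega_{j,r}\Phi_j$, and let $\Gamma_k$ minimize $R_k$ over $\Pc_k$.
 \If{$k\ge1$}
  \State For each $j$, let $\gamma_{j,k}$ be the smaller of $1$ and the gap of $\Phi_j$ from $\Gamma_{\pi(k)}$ to $\Gamma_k$.
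  \State For each $j$, multiply $\omega_{j,r}$ by $1+\gamma_{j,k}/(2\ell^2)$, where $r$ is the level of $k$.
 \EndIf
\EndFor
\end{algorithmic}
\caption{Routine for Choosing the Fractional Solutions.}
\label{fig:routine}
\end{figure}

\begin{lemma}
\label{lem:gaps}
For every $j$, we have $\sum_{k=1}^T\gamma_{j,k}=O(\ell^4)$.
\end{lemma}

\begin{proof}
Let $\tau_k=R_k(\Gamma_k)$. The weights increase, the potentials are nonnegative and the sets $\Pc_k$ shrink. Hence $0\le\tau_0\le\dots\le\tau_T\le\ell W$, where $W$ is the final sum of all weights.

Let $k$ have level $r$. None of the steps $\pi(k),\dots,k-1$ has level $r$. So the weights $\omega_{j,r}$ just before the update at step $k$ are those used in $R_{\pi(k)}$. Since $\Gamma_k\in\Pc_{\pi(k)}$,
\begin{equation}
\label{eq:progress}
 \tau_k-\tau_{\pi(k)}\ \ge\ R_{\pi(k)}(\Gamma_k)-R_{\pi(k)}(\Gamma_{\pi(k)})\ \ge\ \sum_j\omega_{j,r}\,\gamma_{j,k}.
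\end{equation}
The right side is $2\ell^2$ times the increase in total weight at step $k$. Over the steps of one level, the left sides add up to at most $\tau_T$. There are $\ell$ levels, so
\[ W-J\ell\le\frac{\ell\,\tau_T}{2\ell^2}\le\frac W2 . \]
Thus no weight exceeds $2J\ell$. Since $\ln(1+z)\ge z/2$ on $[0,1]$, the sum of $\gamma_{j,k}$ over the steps of one level is at most $4\ell^2\ln(2J\ell)=O(\ell^3)$. Now sum over the levels.
\end{proof}

We write $y^k,d_k,\dt_k,p^k,\beta^k$ for the quantities belonging to $\Gamma_k$. For an edge $e$ of $G_0$, let $\bar p_e=\max_k(p^k_e+\delta)$.

\begin{lemma}
\label{lem:max}
For every monitored set $F$, we have $\sum_{e\in F}\bar p_e=O(\ell^5b_F)$.
\end{lemma}

\begin{proof}
Put $w^k_e=\sqrt{p^k_e+\delta}$, so that $\sum_{e\in F}(w_e^k)^2\le2b_F$. With $q=p+\delta$ and $q'=p'+\delta$, the gap of $\phi$ from $p$ to $p'$ is
\[ q'\ln(q'/q)-q'+q\ \ge\ \big(\sqrt{q'}-\sqrt q\big)^2 . \]
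Hence $\sum_{e\in F}(w^k_e-w^{\pi(k)}_e)^2$ is at most $b_F$ times the gap of $\Phi_F$. It is also at most $4b_F$. So it is at most $4b_F\gamma_{j,k}$, where $\Phi_j=\Phi_F$.

Every step is joined to the root by at most $\ell$ tree edges. By the Cauchy--Schwarz inequality,
\[ \bar p_e\le2(w^0_e)^2+2\ell\sum_{k=1}^T\big(w^k_e-w^{\pi(k)}_e\big)^2 . \]
Sum over $e\in F$ and apply Lemma~\ref{lem:gaps}.
\end{proof}

\subsection{Labels that rarely change}

A vertex is {\em good at step $k$} if it is good for the move from $\Gamma_{\pi(k)}$ to $\Gamma_k$, and {\em bad at step $k$} otherwise.

\begin{lemma}
\label{lem:labels}
Labelings $h_k:V\to\Real$ can be chosen online so that:
\begin{enumerate}
\item[(a)] $h_k(u)=h_{\pi(k)}(u)$ whenever $u$ is good at step $k$;
\item[(b)] if $k$ has depth $r$ in the tree, then $h_k-y^k$ is $2r\eps$-Lipschitz for $\dt_k$, and its absolute value is at most $2r\eps$.
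\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_0=y^0$. Suppose $\pi(k)$ has depth $r\le\ell-1$, and put $\lambda=2r\eps$. On the vertices that are good at step $k$, consider
\[ f=h_{\pi(k)}-y^k=\big(h_{\pi(k)}-y^{\pi(k)}\big)-\Delta y . \]
By induction and Lemma~\ref{lem:stable}, we have $|f|\le\lambda+\eps$, and for good $u,v$,
\[ |f(u)-f(v)|\le(\lambda+\eps)\,\dt_{\pi(k)}(u,v)\le\frac{\lambda+\eps}{1-\eps}\,\dt_k(u,v)\le(\lambda+2\eps)\,\dt_k(u,v). \]
The last inequality holds because $\lambda+2\eps\le1$. Extend $f$ to $V$ by Lemma~\ref{lem:extend} with $f_0=0$, and set $h_k=y^k+f$.
\end{proof}

Say that $u$ is {\em touched} at step $k$ if the tree path from $k-1$ to $k$ contains an edge $\{\pi(m),m\}$ such that $u$ is bad at step $m$. If $u$ is not touched at step $k$, then $h_k(u)=h_{k-1}(u)$ by Lemma~\ref{lem:labels}(a).

\begin{lemma}
\label{lem:touched}
Each vertex is touched at $O(\ell^9)$ steps.
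\end{lemma}

\begin{proof}
A vertex has $O(\ell)$ potentials. By Lemma~\ref{lem:gaps}, each has gap exceeding $\kappa$ at $O(\ell^4/\kappa)=O(\ell^8)$ steps. By Section~\ref{sec:tree}, each step at which the vertex is bad accounts for at most two touches.
\end{proof}

\begin{lemma}
\label{lem:time}
Suppose that each $\Qc_k$ is given by explicit linear inequalities, together with a rational convex combination of ideal cuts of $G_k$ that satisfies them strictly. Then each step can be implemented in polynomial time, with only the constants in the $O(\cdot)$ bounds affected.
\end{lemma}

\begin{proof}
Contract the strongly connected components of $G_k$, and order the resulting vertices by reachability. A matrix in $\Pc(G_k)$ is determined by its entries $\Gamma_{uu}$ with $u\ne s,t$ and $\Gamma_{uv}$ with $u,v$ incomparable. Consider the ideal cuts whose complement is the set reachable from $t$, from one such $u$, or from one such pair. In these coordinates they form a triangular system, so they span a full-dimensional simplex. Shrinking the simplex towards the given convex combination, we find a ball of radius $2^{-\mathrm{poly}}$ inside $\Pc_k$.

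Membership in $\Pc_k$ can be tested in polynomial time. The potentials and their gradients can be evaluated to any precision, because
\[ \psi_{uv}=b^\top\Gamma\big(\ln(\Gamma+\delta^{-2}\,\mathrm{Id})-\ln(\Gamma+\delta^2\,\mathrm{Id})\big)b . \]
So the ellipsoid method \cite{GLS} finds a rational point $\Gamma_k\in\Pc_k$ whose value is within $\xi$ of the minimum, in time polynomial in the input size and $\log(1/\xi)$.

The first and second derivatives of the potentials are bounded by $\mathrm{poly}(N)$ on $\Pc_0$. Hence (\ref{eq:progress}) and the monotonicity of $\tau_k$ hold up to an additive error $\mathrm{poly}(N)\sqrt\xi$. We compute gaps up to an error $\xi$, and treat a vertex as bad if one of its computed gaps exceeds $\kappa/2$. If $\xi$ is a sufficiently small inverse polynomial, these errors change only the constants in Lemmas~\ref{lem:gaps}, \ref{lem:max} and~\ref{lem:touched}. The labelings are computed exactly from the matrices $\Gamma_k$.
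\end{proof}

Lemmas~\ref{lem:max}--\ref{lem:time} give:

\begin{theorem}
\label{thm:labels}
There is a deterministic online algorithm that chooses $\Gamma_k\in\Pc_k$ and $h_k:V\to\Real$ with the following properties.
\begin{enumerate}
\item[(a)] The label of each vertex changes $O(\log^9N)$ times.
\item[(b)] The function $h_k-y^k$ is $\frac18$-Lipschitz for $\dt_k$, and its absolute value is at most $\frac18$. In particular, for every edge $e=uv$ of $G_k$,
\[ \tfrac78p^k_e-\tfrac18\delta\ \le\ h_k(v)-h_k(u)\ \le\ \tfrac98(p^k_e+\delta). \]
\item[(c)] For every monitored set $F$, we have $\sum_{e\in F}\bar p_e=O(b_F\log^5N)$.
\end{enumerate}
Under the hypothesis of Lemma~\ref{lem:time}, it runs in polynomial time.
\end{theorem}

\subsection{Rounding the labels}

We return to the nested sublattice problem, with the digraphs of Section~\ref{sec:represent}. Choose one threshold $\theta$ uniformly from $[\frac14,\frac34]$, and let
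\[ S_k=\{u:h_k(u)\le\theta\}. \]
By Theorem~\ref{thm:labels}(b), $s\in S_k$ and $t\notin S_k$. We say that an edge $uv$ {\em switches} at step $k$ if it leaves exactly one of $S_{k-1}$ and $S_k$.

\begin{lemma}
\label{lem:round}
With probability at least $1-N^{-6}$, all the sets $S_k$ are ideal cuts of their digraphs. An edge $e$ of $G_0$ leaves $S_k$ with probability at most $3(p_e^k+\delta)$, and it switches $O(\ell^9\bar p_e)$ times in expectation.
\end{lemma}

\begin{proof}
The labelings do not depend on $\theta$, and $\theta$ has density $2$. An edge $uv$ of $G_k$ enters $S_k$ only if $h_k(v)\le\theta<h_k(u)$. By Theorem~\ref{thm:labels}(b), this has probability at most $\delta/4$. A union bound over edges and steps gives the first statement.

The edge leaves $S_k$ only if $h_k(u)\le\theta<h_k(v)$, which has probability at most $3(p^k_e+\delta)$. It can switch only at the $O(\ell^9)$ steps at which the label of $u$ or $v$ changes. At each of these it does so with probability at most $6\bar p_e$.
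\end{proof}

\begin{theorem}
\label{thm:lattice}
There is a randomized polynomial time algorithm for the nested sublattice problem that always chooses $x^k\in\Lambda_k$. Against an oblivious adversary, its expected cost is $O(\log^{14}(nK))\cdot\opt$, and each coordinate changes $O(\log^{15}(nK))$ times in expectation.
\end{theorem}

\begin{proof}
Let $\opt_k$ be the least number of coordinates in which a point of $\Lambda_k$ differs from $x^0$. It is nondecreasing in $k$. It can be computed by a maximum weight ideal cut \cite{MV}, with weight $1$ on the $n$ path edges cut by $x^0$. Let $F^*$ be the set of all other edges of $P_1,\dots,P_n$.

While $\opt_k=0$, stay at $x^0$. For $B=1,2,4,\dots$, {\em phase $B$} consists of the steps with $B/2<\opt_k\le B$. The phases depend only on the input. In each phase, start the algorithm of Theorem~\ref{thm:labels} afresh with the side constraint
\[ \sum_{e\in F^*}p_e\le2B . \]
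A point attaining $\opt_k$ satisfies this constraint strictly, so Lemma~\ref{lem:time} applies. Monitor each path $P_i$ with budget $1$, and $F^*$ with budget $2B$. Output the point given by $S_k$ if $S_k$ is an ideal cut, and any point of $\Lambda_k$ otherwise. By Lemma~\ref{lem:round}, the event that the second case ever occurs adds only $O(1)$ to the expected cost of the phase.

Outside this event, each change of coordinate $i$ within the phase makes two edges of $P_i$ switch, and at least one of them lies in $F^*$. By Lemma~\ref{lem:round} and Theorem~\ref{thm:labels}(c), the expected number of changes within the phase is
\[ O\Big(\ell^9\sum_{e\in P_i}\bar p_e\Big)=O(\ell^{14})\ \text{ for coordinate $i$,}\qquad
O\Big(\ell^9\sum_{e\in F^*}\bar p_e\Big)=O(\ell^{14}B)\ \text{ in total.} \]

By Lemma~\ref{lem:round} and the side constraint, each output of phase $B$ differs from $x^0$ in $O(B)$ coordinates in expectation. So, by the triangle inequality, entering phase $B$ costs $O(B)$ in expectation. There are $O(\ell)$ phases, and their values of $B$ add up to at most $4\,\opt$. The theorem follows.
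\end{proof}

\section{Stable Matching with Accumulating Constraints}

\subsection{The reduction}

Encode a stable matching by a point of $[n]^{2n}$. The coordinate of a boy is the rank of his partner in his list. The coordinate of a girl is the rank of her partner in her original list, counted from the bottom. The number of coordinates in which two matchings differ is twice the number of divorces.

\begin{lemma}
\label{lem:reduction}
Under this encoding, every $\Lc_k$ is a sublattice of $[n]^{2n}$. Digraphs $G_0\subseteq G_1\subseteq\cdots$ representing these sublattices can be computed online in polynomial time.
\end{lemma}

\begin{proof}
The two lattice operations on $\Lc_0$ are coordinatewise minimum and maximum. The implications among the statements ``$x_i\le a$'' can be read off the rotation poset, and they give $G_0$. For the inductive step we consider three cases.
\begin{itemize}
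\item {\bf Case 1,} request (R1): Put the weight of pair $bg$ on the edge of $P_b$ that corresponds to $g$, and weight $0$ on all remaining edges. Then each ideal cut has the weight of its matching. Contract the strongly connected components of $G_{k-1}$. By \cite[Section 4.3]{MV}, which builds on \cite{PQ}, one can compute in polynomial time a digraph whose ideal cuts are exactly the maximum weight ideal cuts. Add its implications to $G_{k-1}$.
\item {\bf Case 2,} request (R2): Let $uv$ be the edge of $P_b$ that corresponds to the pair $bg$. To forbid the pair, add the edge $vu$. To force it, add the edges $us$ and $tv$.
\item {\bf Case 3,} request (R3): The boys' lists are unchanged. So, in the boys' coordinates, the stable matchings of the new instance form a sublattice of the same product of chains. Add the edges representing this sublattice, which are obtained from the new rotation poset.
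\end{itemize}
In each case, the ideal cuts of the new digraph are exactly the members of $\Lc_k$.
\end{proof}

Theorem~\ref{thm:lattice} and Lemma~\ref{lem:reduction} give:

\begin{theorem}
\label{thm:stable}
There is a randomized online algorithm for the stable matching problem with accumulating constraints that takes polynomial time per request and always chooses $M_k\in\Lc_k$. For every fixed sequence of requests (R1)--(R3) that leaves all $\Lc_k$ nonempty, each agent changes partner $O(\log^{15}n)$ times in expectation. The expected number of divorces is $O(\log^{14}n)$ times the offline optimum.
\end{theorem}

\subsection{Lower bounds}

In the {\em cyclic instance} of size $m$, boy $b_i$ has the list $g_i,g_{i+1},\dots,g_{i-1}$, and girl $g_j$ has the list $b_{j+1},b_{j+2},\dots,b_j$, with indices modulo $m$. For $0\le r<m$, call the matching $\{b_ig_{i+r}\}_i$ {\em state $r$}. State $0$ is boy-optimal and state $m-1$ is girl-optimal. In each state $r<m-1$, exactly one rotation is exposed, and it leads to state $r+1$. So the stable matchings are exactly the $m$ states, and they are pairwise disjoint.

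In both of the following propositions, the offline optimum is at most $n$.

\begin{proposition}
\label{prop:lower1}
Using only forbidden pairs, every deterministic algorithm can be forced to make $n(n-1)$ divorces. Every randomized algorithm can be forced, by an oblivious adversary, to make $\Omega(n\log n)$ divorces in expectation.
\end{proposition}

\begin{proof}
Use the cyclic instance of size $n$, in which forbidding a pair removes one state. Against a deterministic algorithm, remove its current state $n-1$ times. Against a randomized algorithm, remove $n-1$ states in a uniformly random order. When $j$ states remain, the current one is removed with probability $1/j$, which causes $n$ divorces.
\end{proof}

\begin{proposition}
\label{prop:lower2}
Suppose that (R3) may give new lists to both the boys and the girls. Then, for infinitely many $n$, an oblivious adversary can force every randomized algorithm to make $\Omega(n^2)$ divorces in expectation, while keeping all $\Lc_k$ nonempty.
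\end{proposition}

\begin{proof}
Start with a union of cyclic instances, called {\em blocks}, in which each agent ranks the agents of his or her own block first. A stable matching is then an arbitrary choice of one state in each block.

\textbf{Claim.} For distinct blocks $A,A'$ and states $r,r'$, one request can remove exactly those matchings in which $A$ is in state $r$ and $A'$ is in state $r'$.

Take any linear order on the states of a block. Let its boys rank their partners in this order, and its girls in the reverse order. Then no state has a blocking pair inside the block. Choose the orders so that $r$ is last for the boys of $A$, and $r'$ is last for the girls of $A'$. Pick a boy $b$ in $A$ and a girl $g$ in $A'$. Each of them moves the other to the position just before the last choice from his or her own block. Then $bg$ blocks exactly when the states are $r$ and $r'$, and no other pair blocks. This proves the claim.

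Take a binary linear code of length $m$, with dimension and minimum distance $\Omega(m)$, defined by $O(m)$ parity checks of bounded size \cite{Gal}. Use a block with two states for each bit. For each check, use a block with one state per satisfying assignment of that check. Then $n=\Theta(m)$. By the claim, we can remove all inconsistencies between checks and bits, after which the remaining matchings correspond to the codewords.

Now force the bits of an information set, one at a time, to independent uniformly random values. With probability $\frac12$, each of these $\Omega(m)$ requests rules out the algorithm's current codeword. Moving to another codeword causes $\Omega(m)$ divorces.
\end{proof}

\subsection{Further applications of the labeling}

\subsubsection{Online topological ordering}

\begin{theorem}
\label{thm:topological}
Suppose edges are inserted into a digraph on $n$ vertices, and the digraph remains acyclic. There is a deterministic polynomial time algorithm that maintains a rational label for each vertex, strictly increasing along every edge, such that each label changes $O(\log^9n)$ times in total.
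\end{theorem}

\begin{proof}
Add $s$ and $t$. Apply Theorem~\ref{thm:labels} with the side constraints $p_e\ge1/(2N)$ for all edges $e$ of $G_k$. The average of the $N-1$ proper nonempty prefixes of a topological order satisfies these constraints strictly. By Theorem~\ref{thm:labels}(b), the labels increase by at least $7/(16N)-\delta/8>0$ along each edge.
\end{proof}

Sorting by label, with ties broken by name, gives a topological order. A vertex has to be moved in this order only when its label changes. So there are $O(n\log^9n)$ moves in all, regardless of the number of edges.

\subsubsection{Median-closed sets and stable roommates}

A subset of $[K]^n$ is {\em median-closed} if it contains the coordinatewise median of any three of its points. A {\em literal} is a statement ``$x_i\le a$'' or its negation. The median-closed sets are exactly the solution sets of systems of clauses with two literals \cite{Sch}. Examples are the solutions of a 2-SAT formula, and the integer solutions in $[K]^n$ of linear inequalities with two variables each.

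Take the literals as vertices, and write $\bar u$ for the negation of $u$, with $\bar s=t$. For every implication $e=uv$, include also the edge $\bar e=\bar v\bar u$. The solutions are the ideal cuts that contain exactly one of $u,\bar u$ for each $u$. A threshold set need not have this property. Instead we compare the labels of $u$ and $\bar u$, as Aspvall, Plass and Tarjan \cite{APT} do with a topological order. The role of the random threshold is played by random noise that is Lipschitz and rarely changes.

\begin{theorem}
\label{thm:median}
Let nonempty median-closed sets $\Lambda_0\supseteq\Lambda_1\supseteq\cdots$ in $[K]^n$ arrive online, given by clauses with two literals. There is a randomized polynomial time algorithm that always chooses $x^k\in\Lambda_k$. Against an oblivious adversary, each coordinate changes $O(\log^{17}(nK))$ times in expectation.
\end{theorem}

\begin{proof}
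Run the algorithm of Section~\ref{sec:algorithm} with the side constraints $d(u,\bar u)\ge\frac12$ for all $u$. Every solution satisfies them strictly, and a solution can be found by \cite{APT}. Monitor the paths $P_i$ and their mirror images, each with budget $1$. By Lemma~\ref{lem:vectors}(a), $\|\beta^k_u-\beta^k_{\bar u}\|^2\ge\frac13$.

Let $\zeta_1,\dots,\zeta_\ell$ be independent standard Gaussian linear functionals on the span of all the vectors $\beta^k_u$. They can be sampled online, to any desired precision, from the inner products of these vectors. Put $f^j_k(u)=\zeta_j(\beta^k_u)$. With probability $1-O(N^3\delta)$, the following two statements hold.
\begin{enumerate}
\item[(i)] $|\zeta_j(w)|\le2\sqrt\ell\,\|w\|$ for all $j$ and all $w$ of the form $\beta^k_u-\beta^k_v$ or $\beta^k_u-\beta^{\pi(k)}_u$.
\item[(ii)] For all $k$ and $u$, there is a $j$ with $|f^j_k(u)-f^j_k(\bar u)|\ge\frac14$.
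\end{enumerate}
Indeed, each inequality in (i) fails with probability at most $2e^{-2\ell}$. In (ii), the $\ell$ choices of $j$ fail independently, each with probability at most $\frac12$. We condition on functionals satisfying (i) and (ii).

\textbf{Claim.} Let $\alpha=1/(100\ell)$ and $\lambda=\ell/\alpha$. For each $j$, functions $g^j_k$ can be chosen online so that $g_k^j$ is $2\lambda$-Lipschitz for $\dt_k$, $|g^j_k-f^j_k|\le\frac1{16}$, and $g^j_k(u)=g^j_{k-1}(u)$ unless $u$ is touched at step $k$.

We omit the index $j$. By (i),
\[ |f_k(u)-f_k(v)|\le2\sqrt{\ell\, d_k(u,v)}\le\alpha+\lambda\, d_k(u,v). \]
Hence the $\lambda$-Lipschitz function $\hat f_k(u)=\min_v(f_k(v)+\lambda d_k(u,v))$ satisfies $f_k-\alpha\le\hat f_k\le f_k$. If $u$ is good at step $k$, then (i) and Lemma~\ref{lem:stable} give $|f_k(u)-f_{\pi(k)}(u)|\le2\sqrt{3\ell\kappa}\le\alpha$. So $|\hat f_k(u)-\hat f_{\pi(k)}(u)|\le2\alpha$.

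Let $g_0=\hat f_0$. For $k\ge1$, copy $g_{\pi(k)}$ on the good vertices, and extend by Lemma~\ref{lem:extend} with $f_0=\hat f_k$. By induction and Lemma~\ref{lem:stable}, at depth $r$ the function $g_k$ is $\lambda(1-\eps)^{-r}$-Lipschitz for $\dt_k$ and lies within $2\alpha r$ of $\hat f_k$. Since $r\le\ell$, the claim follows.

Choose $\theta_1,\dots,\theta_\ell$ independently and uniformly from $[-1,1]$. Put $\eta=1/(16\lambda\ell)$ and
\[ h^*_k=h_k+\eta\sum_j\theta_jg^j_k,\qquad H_k(u)=h^*_k(u)-h^*_k(\bar u),\qquad S_k=\{u:H_k(u)<0\}. \]
By (ii) and the claim, some $\theta_j$ has a coefficient of absolute value at least $\eta/8$ in $H_k(u)$. So $H_k(u)$ has density at most $4/\eta=O(\ell^3)$. Moreover, $h^*_k-y^k$ is $\frac14$-Lipschitz for $\dt_k$. Applying this to an edge $e=uv$ of $G_k$ and to $\bar e$, we get
\begin{equation}
\label{eq:median}
 -\delta/2\ \le\ H_k(v)-H_k(u)\ \le\ \tfrac54\big(p^k_e+p^k_{\bar e}+2\delta\big).
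\end{equation}

Except with probability $O(N^3\ell^3\delta)$, we have $|H_k(u)|>\delta/2$ for all $k$ and $u$. In that case $S_k$ contains exactly one of $u,\bar u$ for each $u$, and by (\ref{eq:median}) no edge enters it. Hence it is a solution. We output $S_k$ if it is a solution, and any solution otherwise. The exceptional events add $O(1)$ to the expected number of changes of a coordinate.

By (\ref{eq:median}) and the density bound, an edge $e=uv$ of $P_i$ leaves $S_k$ with probability $O(\ell^3(\bar p_e+\bar p_{\bar e}))$. It can switch only when one of $u,v,\bar u,\bar v$ is touched. These $O(\ell^9)$ steps do not depend on the random choices. Summing over $P_i$ and using Theorem~\ref{thm:labels}(c), coordinate $i$ changes $O(\ell^{3+9+5})$ times in expectation.
\end{proof}

The stable matchings of a roommates instance, encoded by the ranks of the partners, are median-closed \cite[Chapter 4]{GI}. This remains true after forcing or forbidding pairs, because the median of three ranks is one of the three. Feasibility with forced and forbidden pairs can be decided in polynomial time \cite{FIM}. So the valid clauses can be computed by testing all values of all pairs of coordinates. Hence we get:

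\begin{theorem}
Suppose that pairs of a stable roommates instance with $n$ agents are forced or forbidden one at a time by an oblivious adversary, and that some stable matching complies with all the requests. Then a complying stable matching can be maintained in randomized polynomial time so that each agent changes partner $O(\log^{17}n)$ times in expectation.
\end{theorem}

\begin{thebibliography}{99}
\small

\bibitem{ACMM} A.~Agarwal, M.~Charikar, K.~Makarychev and Y.~Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. STOC 2005.

\bibitem{AHK} S.~Arora, E.~Hazan and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. {\em Theory of Computing} 8, 2012.

\bibitem{ARV} S.~Arora, S.~Rao and U.~Vazirani. Expander flows, geometric embeddings and graph partitioning. {\em J. ACM} 56, 2009.

\bibitem{APT} B.~Aspvall, M.~Plass and R.~Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. {\em Inform. Process. Lett.} 8, 1979.

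\bibitem{BEY} E.~Bampis, B.~Escoffier and P.~Youssef. Online 2-stage stable matching. arXiv:2207.02057, 2022.

\bibitem{BBEKU} N.~Bansal, M.~B\"ohm, M.~Eli\'a\v{s}, G.~Koumoutsos and S.~W.~Umboh. Nested convex bodies are chaseable. SODA 2018.

\bibitem{BFGT} M.~Bender, J.~Fineman, S.~Gilbert and R.~Tarjan. A new approach to incremental cycle detection and related problems. {\em ACM Trans. Algorithms} 12, 2016.

\bibitem{BS} J.~Bentley and J.~Saxe. Decomposable searching problems I: static-to-dynamic transformation. {\em J. Algorithms} 1, 1980.

\bibitem{BBLS} S.~Bhattacharya, N.~Buchbinder, R.~Levin and T.~Saranurak. Chasing positive bodies. FOCS 2023.

\bibitem{BK} S.~Bhattacharya and J.~Kulkarni. An improved algorithm for incremental cycle detection and topological ordering in sparse graphs. SODA 2020.

\bibitem{BCKLN} R.~Bredereck, J.~Chen, D.~Knop, J.~Luo and R.~Niedermeier. Adapting stable matchings to evolving preferences. AAAI 2020; arXiv:1907.01375.

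\bibitem{BKLLS} S.~Bubeck, B.~Klartag, Y.~T.~Lee, Y.~Li and M.~Sellke. Chasing nested convex bodies nearly optimally. SODA 2020; arXiv:1811.00999.

\bibitem{Chr} P.~Christiano. Online local learning via semidefinite programming. STOC 2014.

\bibitem{DFFS} V.~Dias, G.~da~Fonseca, C.~de~Figueiredo and J.~Szwarcfiter. The stable marriage problem with restricted pairs. {\em Theoret. Comput. Sci.} 306, 2003.

\bibitem{Fen} P.~Fenwick. A new data structure for cumulative frequency tables. {\em Software: Practice and Experience} 24, 1994.

\bibitem{FIM} T.~Fleiner, R.~Irving and D.~Manlove. Efficient algorithms for generalized stable marriage and roommates problems. {\em Theoret. Comput. Sci.} 381, 2007.

\bibitem{GS} D.~Gale and L.~Shapley. College admissions and the stability of marriage. {\em Amer. Math. Monthly} 69, 1962.

\bibitem{Gal} R.~Gallager. {\em Low-Density Parity-Check Codes}. MIT Press, 1963.

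\bibitem{GMRV} R.~R.~Gangam, T.~Mai, N.~Raju and V.~V.~Vazirani. Stable matching: dealing with changes in preferences. arXiv:2304.02590, 2023.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{GI} D.~Gusfield and R.~Irving. {\em The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.

\bibitem{HKMST} B.~Haeupler, T.~Kavitha, R.~Mathew, S.~Sen and R.~Tarjan. Incremental cycle detection, topological ordering, and strong component maintenance. {\em ACM Trans. Algorithms} 8, 2012.

\bibitem{HKS} E.~Hazan, S.~Kale and S.~Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT 2012.

\bibitem{ILG} R.~Irving, P.~Leather and D.~Gusfield. An efficient algorithm for the ``optimal'' stable marriage. {\em J. ACM} 34, 1987.

\bibitem{MV} T.~Mai and V.~V.~Vazirani. A natural generalization of stable matching solved via new insights into ideal cuts. arXiv:1802.06621, 2018.

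\bibitem{McS} E.~McShane. Extension of range of functions. {\em Bull. Amer. Math. Soc.} 40, 1934.

\bibitem{MPX} G.~Miller, R.~Peng and S.~C.~Xu. Parallel graph decompositions using random shifts. SPAA 2013.

\bibitem{PQ} J.-C.~Picard and M.~Queyranne. On the structure of all minimum cuts in a network and applications. {\em Math. Programming Study} 13, 1980.

\bibitem{Sch} T.~Schaefer. The complexity of satisfiability problems. STOC 1978.

\bibitem{TS} C.-P.~Teo and J.~Sethuraman. The geometry of fractional stable matchings and its applications. {\em Math. Oper. Res.} 23, 1998.

\end{thebibliography}
\end{document}
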